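# Minimax Matrix Completion with Mixed Data Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low rank parameter matrix from a random subset of entries drawn from several exponential families. The known error bounds, including that of Sun and Wells (2020), contain the factor $(U_\gamma\vee K)^2/L_\gamma^4+\gamma^2$. Here $L_\gamma^2$ and $U_\gamma^2$ bound the Fisher information, $K$ controls the tails, and $\gamma$ bounds the entries. For every one-parameter exponential family we construct a convex loss that replaces this factor by $1/L_\gamma^2+\gamma^2$. More generally, the error is governed by a Hellinger modulus, with absolute constants and no curvature bounds. Under near-uniform sampling, a lower bound for each family shows that this is the minimax rate once the rank exceeds the logarithm of the dimension. For incoherent matrices we also remove the term $\gamma^2$, at the cost of a logarithmic factor.

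## 1 Introduction

Matrix completion asks for a low rank matrix given some of its entries. Candès and Recht (2009) showed that nuclear norm minimization solves the noiseless problem, and Hariri (2026) recently obtained its optimal sample size. For noisy entries, Negahban and Wainwright (2012) and Klopp (2014) proved nearly optimal bounds by restricted strong convexity, and Liu and Weng (2024) removed a remaining logarithm. Cai and Zhou (2016) used the max norm to handle non-uniform sampling.

For data that are not continuous, the usual method is to penalize the likelihood. Davenport et al. (2014) treated binary entries, Cao and Xie (2015) treated counts, and Gunasekar et al. (2014) and Lafond (2015) treated a general exponential family. Mixed types were studied by Alaya and Klopp (2019) and, with a hybrid of the nuclear and max norms, by Sun and Wells (2020). Later work addresses entrywise consistency (Chen and Li 2022) and survey sampling (Mao et al. 2024).

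Let $\Theta\in\mathbb R^{n_1\times N_2}$ have rank at most $r$, and put $n=n_1\vee N_2$ and $d=n_1\wedge N_2$. Suppose each entry is observed with probability at least $p$, and each row and column has at most $\mu$ observations in expectation. To our knowledge, the best general Frobenius guarantee is that of Alaya and Klopp:

$$
\frac{\|\widehat\Theta-\Theta\|_F^2}{n_1N_2}\lesssim\frac{r(\mu+\log^3n)}{p^2n_1N_2}\left(\frac{(U_\gamma\vee K)^2}{L_\gamma^4}+\gamma^2\right).\tag{1}
$$

The main theorem of Sun and Wells is (1) with $\mu=n$. Under uniform sampling, (1) matches the lower bound of Lafond when the last factor is regarded as a constant.

That factor, however, is the only place where the data types enter, and it can be very large. The penalty must dominate the most variable entries, while the curvature comes from the least informative ones. Reweighting the columns does not cure this, because the variance also changes with the unknown parameter inside a column. Our goal is to find the correct dependence on the data types and to attain it by a convex program.

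Let $\omega(\varepsilon)$ be the largest distance between two parameters of the same type whose laws have Bhattacharyya divergence at most $\varepsilon^2$. The following summary is made precise in Section 4.

**Theorem 1.** *Let $\rho=\mu/(pn)$ and $\varepsilon^2=(r+\log n)/(pd)\le1$. For any mixture of exponential families, there is a convex program whose solution satisfies, with high probability,*

$$
\frac{\|\widehat\Theta-\Theta\|_F^2}{n_1N_2}\le C\left(\rho\,\omega(\varepsilon)^2+\frac{\gamma^2r}{pd}\right),
$$

*where $C$ is absolute. For uniform sampling with $p\le1/2$, a bounded number of blocks of comparable width, and $r\ge\log n$, no estimator improves this by more than a constant factor.*

One always has $\omega(\varepsilon)^2\le8\varepsilon^2/L_\gamma^2$. Corollary 2 gives a version in terms of $L_\gamma$ that implies (1) at every rank. The table shows the gain for $\gamma\ge1$ and $R\ge2$.

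| Type | Parameter range | Factor in (1), at least of order | New factor |
|---|---|---|---|
| Bernoulli | $[-\gamma,\gamma]$ | $e^{2\gamma}$ | $e^{\gamma}$ |
| Poisson | $[-\gamma,\gamma]$ | $e^{3\gamma}$ | $e^{\gamma}$ |
| Exponential or geometric | $[-1,-1/R]$ | $R^2$ | $1$ |

The main new ingredient is the loss. It is assembled from clipped scores in the sense of Huber (1964), with clipping levels that move with the parameter. For binary data it resembles the exponential loss of boosting (Friedman et al. 2000). Feng et al. (2024) design efficient convex losses for location models, and describing rates by a Hellinger modulus is due to Donoho and Liu (1991).

Section 2 reviews background and Section 3 defines the model and estimator. Section 4 states the results and Section 5 discusses computation. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2 Preliminaries

### 2.1 Exponential family

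A data type is a nondegenerate family $P_t(dy)=e^{ty-G(t)}\Lambda(dy)$ on $\mathbb R$. The parameter ranges over a compact interval $I$ of positive length in the interior of the natural parameter space. For bounded $\varphi$,

$$
\frac{d}{dt}\mathbb E_t\varphi(Y)=\operatorname{Cov}_t(Y,\varphi(Y)),\quad\text{which is nonnegative if $\varphi$ is nondecreasing.}\tag{2}
$$

Conditioning on a fixed event of positive probability gives another exponential family, so (2) also holds for conditional laws.

The Bhattacharyya divergence and its modulus are

$$
J(s,t)=-\log\int\sqrt{dP_s\,dP_t}=\frac{G(s)+G(t)}2-G\Big(\frac{s+t}2\Big),
$$

$$
\omega(\varepsilon)=\max\{t-s:\ s,t\in I,\ J(s,t)\le\varepsilon^2\}.
$$

If $L_\gamma^2=\min_IG''$, Taylor's formula gives $\omega(\varepsilon)\le\sqrt8\,\varepsilon/L_\gamma$, and the ratio of the two sides tends to one as $\varepsilon\to0$.

**Example (Poisson).** Here $J(s,t)=\frac12(e^{t/2}-e^{s/2})^2$. On $[-\gamma,\gamma]$ this gives $\omega(\varepsilon)=2\min\{\gamma,\log(1+\sqrt2\,\varepsilon e^{\gamma/2})\}$, which can be much smaller than $\varepsilon/L_\gamma$.

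### 2.2 Matrix norms

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $\circ$ for the entrywise product. Decomposability of the nuclear norm gives the standard inequality

$$
\|\Theta\|_*-\|\Theta+\Delta\|_*\le2\sqrt{2r}\,\|\Delta\|_F-\|\Delta\|_*\qquad(\operatorname{rank}\Theta\le r).\tag{3}
$$

If $\Theta=U\Sigma V^\top$ is a compact singular value decomposition, the *leverage scores* of $\Theta$ are the squared row norms of $U$ and $V$.

The projection of $x$ onto $[a,b]$ is $\operatorname{clip}(x;a,b)$. Throughout, $n\ge3$ and $r\ge1$. The letter $C$ denotes absolute constants, and $C_0$ is a sufficiently large absolute constant.

## 3 Model Specification

### 3.1 Set up and assumptions

The columns are divided into blocks $\tau\in\mathcal T$ of widths $n_2^\tau$. Block $\tau$ has a known type, with cumulant function $G_\tau$, interval $I_\tau$ and modulus $\omega_\tau$. Put $2\gamma=\max_\tau|I_\tau|$ and $\omega=\max_\tau\omega_\tau$.

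Let $\mathcal C$ be the set of matrices whose entries in block $\tau$ lie in $I_\tau$. The unknown $\Theta\in\mathcal C$ has rank at most $r$. The variables $Y_{ij}\sim P_{\Theta_{ij}}$ and $\delta_{ij}\sim\operatorname{Bernoulli}(\pi_{ij})$ are all independent. We observe $Y_{ij}$ on $\Omega=\{(i,j):\delta_{ij}=1\}$.

**Assumption 1.** Every $\pi_{ij}$ is at least $p$, where $pn\ge\log n$. Every row sum and column sum of $\pi$ is at most $\mu$.

The probabilities are otherwise unknown, and $\mu=n$ is always allowed. Note that $\rho=\mu/(pn)\ge1$. When $pn<\log n$, the bound (1) is trivial.

**Assumption 2.** There are $0<L\le B$ and $0\le\eta\le1/L$ such that, for every type and every $c\in\mathbb R$, the set

$$
\big\{t\in I_\tau:\ \mathbb E_t\min\{(Y-c)^2,B^2\}<L^2\big\}
$$

is empty or has diameter at most $\eta$.

Assumption 2 only specifies tuning parameters. Corollaries 1 and 2 each give values for which an arbitrary collection of types satisfies it.

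### 3.2 Estimation procedure

Fix one type and put $w=L/8$ and $\alpha=L^2/128$.

**Centers.** Start from $t_0=\min I$. Given $t_k$, let $c_k$ be a median of $P_{t_k}$, and let $t_{k+1}$ be the smallest $t\in I$ with $P_t(Y\le c_k+w)\le1/4$. If there is no such $t$, stop and put $k^*=k$ and $t_{k+1}=\max I$. The procedure terminates, because $c_{k+1}>c_k+w$ and the medians are bounded on $I$.

**Clipping levels.** For $t\in I$, let $b_k(t)$ and $a_k(t)$ be the largest numbers $b,a\in[L,B]$ such that

$$
\mathbb E_{t\vee t_k}\big[\min\{(Y-c_k)_+,b\}^2\big]\le L^2,\qquad
\mathbb E_{t\wedge t_{k+1}}\big[\min\{(c_k-Y)_+,a\}^2\big]\le L^2.
$$

**Working response.** Define

$$
T_k(y,t)=\operatorname{clip}\big(y-c_k;-a_k(t),b_k(t)\big),\qquad m(t)=\sum_{k=0}^{k^*}\mathbb E_tT_k(Y,t),
$$

$$
S(y,t)=\frac1\alpha\Big[\sum_{k=0}^{k^*}T_k(y,t)-\sup_{s\in I,\,s\le t}\{m(s)-\alpha s\}\Big].
$$

**Proposition 1.** *Under Assumption 2:*

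1. *$S(y,t)$ is nonincreasing in $t$ for every $y$;*
2. *$|\mathbb E_tS(Y,t)-t|\le2\eta$ for every $t\in I$;*
3. *$\mathbb E_t|S(Y,t)-\mathbb E_tS(Y,t)|^q\le(Cq)^qL^{-2}(B/L^2)^{q-2}$ for every $t\in I$ and $q\ge2$.*

Thus $S$ acts as a nearly unbiased observation of the parameter with variance $O(1/L^2)$. It depends on the parameter, but only in the direction that increases convexity.

For $H\in(0,\infty]$, put $\bar S=\operatorname{clip}(S;\min I-H,\max I+H)$ and

$$
\ell(y,t)=\int_{\min I}^t\{s-\bar S(y,s)\}\,ds.
$$

By part 1, $\ell(y,\cdot)$ is $1$-strongly convex on $I$, with subgradient $t-\bar S(y,t)$ at $t$. Let $\ell_j$ be the loss for the type of column $j$. The estimator is any

$$
\widehat\Theta\in\operatorname*{argmin}_{X\in\mathcal C}\Phi(X),\qquad
\Phi(X)=\sum_{(i,j)\in\Omega}\ell_j(Y_{ij},X_{ij})+\lambda\|X\|_*.\tag{4}
$$

## 4 Theoretical Properties

**Theorem 2.** *Under Assumptions 1 and 2, take $H=L^{-1}\sqrt{\mu/\log n}$ and $\lambda=C_0(\sqrt\mu/L+\gamma\sqrt{pn})$. With probability at least $1-Cn^{-2}$,*

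$$
\frac{\|\widehat\Theta-\Theta\|_F^2}{n_1N_2}\le C\left[\frac r{pd}\Big(\frac\rho{L^2}+\gamma^2\Big)+\rho\eta^2+\frac1{pnL^2}\min\Big\{\log n,\frac{B^2\log^2n}{L^2\mu}\Big\}\right].
$$

The next two results need only Assumption 1 and hold with the same probability.

**Corollary 1.** *Let $\varepsilon^2=(r+\log n)/(pd)\le1$. Assumption 2 holds with $\eta=2\omega(\varepsilon)$, $B=1/\eta$ and $L=\varepsilon/(3\eta)$. With these values,*

$$
\frac{\|\widehat\Theta-\Theta\|_F^2}{n_1N_2}\le C\left(\rho\,\omega(\varepsilon)^2+\frac{\gamma^2r}{pd}\right).
$$

**Corollary 2.** *Let $L_\gamma^2$ be the smallest variance and $\chi$ the largest kurtosis of the laws $P_t$, over all types and parameters. Assumption 2 holds with $L=L_\gamma/2$, $B=\sqrt{2\chi}\,L_\gamma$ and $\eta=0$. With these values,*

$$
\frac{\|\widehat\Theta-\Theta\|_F^2}{n_1N_2}\le C\left[\frac r{pd}\Big(\frac\rho{L_\gamma^2}+\gamma^2\Big)+\frac{\min\{\log n,\ \chi\mu^{-1}\log^2n\}}{pnL_\gamma^2}\right].
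$$

*The last term can be dropped if $r\ge\log n$ or $\mu\ge\chi\log^2n$.*

The tuning in Corollary 2 does not use the rank, and its bound implies (1). Indeed, the earlier papers assume $L_\gamma^2\le G_\tau''\le U_\gamma^2$ within distance $1/K$ of $I_\tau$. The resulting bound on the moment generating function gives $\sqrt\chi\le C(U_\gamma\vee K)^2/L_\gamma^2$. The minimum above is at most $(\chi\mu^{-1}\log^3n)^{1/2}$, and (1) follows from $\mu\ge pn$.

Sun and Wells asked for a lower bound in the mixed setting. The following one holds for each fixed collection of types.

**Theorem 3.** *Let $\pi_{ij}=p\le1/2$ for all $i,j$, let $r\ge2$, and let $\varepsilon_0^2=r/(pd)\le1$. For every $\tau$,*

$$
\inf_{\widetilde\Theta}\ \sup_{\Theta\in\mathcal C,\ \operatorname{rank}\Theta\le r}\frac{\mathbb E\|\widetilde\Theta-\Theta\|_F^2}{n_1N_2}\ge\frac{n_2^\tau}{CN_2}\Big(\omega_\tau(\varepsilon_0)^2+|I_\tau|^2\varepsilon_0^2\Big).
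$$

The normalized error of (4) never exceeds $4\gamma^2$, so the upper bounds also hold in expectation. Suppose each block occupies a fixed fraction of the columns. Then for $r\ge\log n$ and $\varepsilon\le1$, Corollary 1 and Theorem 3 show that the minimax risk has order $\omega(\varepsilon)^2+\gamma^2\varepsilon^2$. (The proof of Theorem 3 allows $\omega_\tau(\sqrt2\,\varepsilon_0)$ in place of $\omega_\tau(\varepsilon_0)$.) This proves Theorem 1. Corollary 2 is sharp at every rank $r\ge2$ once $pn\ge\chi\log^2n$ and $\varepsilon_0$ is small enough for the given types.

By Theorem 3, the term $\gamma^2r/(pd)$ is necessary in general. It disappears when the leverage scores are small.

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let Assumption 1 hold with $\mu\ge\chi\log^3n$, and let all leverage scores of $\Theta$ be at most $\nu=c_*\sqrt{p/n}/\log n$. Use $L,B,\eta$ from Corollary 2, $H=\infty$, and $\lambda=C_0\sqrt\mu\log n/L_\gamma$. With probability at least $1-Cn^{-2}$,*

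$$
\frac{\|\widehat\Theta-\Theta\|_F^2}{n_1N_2}\le C\,\frac{\rho\,r\log^2n}{pd\,L_\gamma^2}.
$$

For a square matrix with leverage scores at most $\mu_0r/n$, the leverage condition reads $pn\gtrsim\mu_0^2r^2\log^2n$. The closest earlier result is that of Chen et al. (2020), which has no logarithmic loss and also bounds the entrywise error. It concerns least squares under uniform sampling, depends on the condition number, and assumes a minimum signal strength. Theorem 4 allows mixed types and any $\pi_{ij}\ge p$, and makes no assumption on the singular values.

## 5 Algorithm Framework

Program (4) can be solved by the alternating direction method, which Sun and Wells also use. For a step parameter $\sigma>0$, repeat the following steps.

1. Obtain $X$ by soft-thresholding the singular values of $Z-W$ at $\lambda/\sigma$.
2. For each $(i,j)$, let $Z_{ij}$ minimize $\delta_{ij}\ell_j(Y_{ij},z)+\frac\sigma2(z-X_{ij}-W_{ij})^2$ over its parameter interval.
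3. Replace $W$ by $W+X-Z$.

Step 2 consists of independent scalar problems, each solvable by bisection on the increasing function $\delta_{ij}(z-\bar S(Y_{ij},z))+\sigma(z-X_{ij}-W_{ij})$. The centers, the clipping levels and $m$ involve only one-dimensional expectations and do not depend on the data.

## 6 Concluding Remarks

Changing the loss gives the optimal dependence on the data types while keeping the program convex. Some gaps remain.

- For $r<\log n$, Corollary 1 has $r+\log n$ where the lower bound has $r$.
- We keep the factor $\rho$ of Alaya and Klopp, and claim optimality only when it is bounded.
- Theorem 4 loses $\log^2n$ and needs a sample size quadratic in the rank.
- We do not address the question of Sun and Wells about the max norm penalty used alone.

## References

- Alaya, M. Z. and Klopp, O. (2019). Collective matrix completion. *JMLR* 20.
- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
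- Cai, T. T. and Zhou, W.-X. (2016). Matrix completion via max-norm constrained optimization. *Electron. J. Stat.* 10.
- Candès, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.* 9.
- Cao, Y. and Xie, Y. (2015). Poisson matrix completion. arXiv:1501.06243.
- Chen, Y., Chi, Y., Fan, J., Ma, C. and Yan, Y. (2020). Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.* 30.
- Chen, Y. and Li, X. (2022). A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.
- Davenport, M., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. *Inf. Inference* 3.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv preprint.
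- Foygel, R. and Srebro, N. (2011). Concentration-based guarantees for low-rank matrix reconstruction. *COLT*.
- Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression. *Ann. Statist.* 28.
- Gunasekar, S., Ravikumar, P. and Ghosh, J. (2014). Exponential family matrix completion under structural constraints. *ICML*.
- Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20.
- Lafond, J. (2015). Low rank matrix completion with exponential family noise. *COLT*.
- Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
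- Mao, X., Wang, H., Wang, Z. and Yang, S. (2024). Mixed matrix completion in complex survey sampling under heterogeneous missingness. arXiv:2402.03954.
- Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion. *JMLR* 13.
- Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
- Sun, D. and Wells, M. T. (2020). Robust matrix completion with mixed data types. arXiv:2005.12415.

## Appendix A: Theoretical Results

Write $\Delta=\widehat\Theta-\Theta$, $D=\|\Delta\|_F$ and $E_{ij}=\delta_{ij}(\bar S(Y_{ij},\Theta_{ij})-\Theta_{ij})$. Keep each observed position independently with probability $p/\pi_{ij}$. This gives a mask $\delta^0\le\delta$ with independent Bernoulli($p$) entries, which is used only in the proofs.

### Proof of Proposition 1

Let $T_k^\pm$ be the positive and negative parts of $T_k$, and put $m_k(t)=\mathbb E_tT_k(Y,t)$. By (2), $b_k$ is nonincreasing and $a_k$ is nondecreasing. Hence $T_k(y,\cdot)$ is nonincreasing, which proves part 1.

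The construction and (2) also give

$$
\mathbb E_t\big[T_k^\pm(Y,t)^2\big]\le L^2\qquad(t\in I),\tag{5}
$$

$$
P_t(Y\ge c_k)\ge\tfrac12,\qquad P_t(Y\le c_k+w)\ge\tfrac14\qquad(t_k\le t\le t_{k+1}).\tag{6}
$$

For $k<k^*$, the last inequality is an equality at $t_{k+1}$.

**Step 1: each $m_k$ is nondecreasing.** Put $Z=Y-c_k$ and $m_k^+(t)=\mathbb E_tT_k^+(Y,t)$. For $t\le t_k$, the function $T_k^+(\cdot,t)$ does not depend on $t$, so $m_k^+$ is nondecreasing there.

Fix $t\ge t_k$. If $b_k(t)=B$, put $u=0$. Otherwise put $u=1/b_k(t)$; in this case (5) is an equality for $T_k^+$. Let

$$
\varphi_t^+=T_k^+(\cdot,t)-\tfrac u2T_k^+(\cdot,t)^2.
$$

This is the maximum of $x-ux^2/2$ over $0\le x\le Z_+\wedge B$. In particular it is nondecreasing in $Z$. The value $x=T_k^+(Y,s)$ is feasible for every $s$, so (5) gives

$$
m_k^+(s)\le\mathbb E_s\varphi_t^++uL^2/2,\quad\text{with equality at }s=t.
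$$

By (2), $m_k^+(s)\le m_k^+(t)$ for $s\le t$. Moreover, the derivative of $m_k^+$ at an interior point $t$, if it exists, equals $\operatorname{Cov}_t(Y,\varphi_t^+)$.

The reflected argument applies to $T_k^-$ and defines $\varphi_t^-$ for $t\le t_{k+1}$. Thus $m_k$ is nondecreasing on $I$, and

$$
m_k'(t)=\operatorname{Cov}_t(Y,\varphi_t),\qquad\varphi_t=\varphi_t^+-\varphi_t^-,
$$

for almost every $t\in[t_k,t_{k+1}]$. As a function of $Z$, $\varphi_t$ is nondecreasing, has the sign of $Z$, and satisfies $|T_k|/2\le|\varphi_t|\le|T_k|$. Its slope on $[0,w]$ is at least $1/2$.

**Step 2: growth of $m$.** Let $t\in[t_k,t_{k+1}]$ and let $Z'$ be an independent copy of $Z$. Then

$$
\operatorname{Cov}_t(Y,\varphi_t)=\tfrac12\mathbb E_t\big[(Z-Z')(\varphi_t(Z)-\varphi_t(Z'))\big],
$$

and the integrand is nonnegative. It is at least $3T_k^2/16$ on $\{Z\ge4w,\ Z'\le w\}$ and at least $T_k^2/2$ on $\{Z\le-4w,\ Z'\ge0\}$, where $T_k=T_k(Y,t)$. By (6) and $4w=L/2$,

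$$
\operatorname{Cov}_t(Y,\varphi_t)\ge\tfrac3{128}\big(\mathbb E_tT_k^2-L^2/4\big).
$$

Suppose $\mathbb E_t\min\{Z^2,B^2\}\ge L^2$. Then $\mathbb E_tT_k^2\ge L^2$, because either both clipping levels equal $B$ or one of the inequalities (5) is an equality. By Assumption 2, it follows that $m_k'\ge L^2/64$ on $[t_k,t_{k+1}]$ outside a set of measure at most $\eta$.

The increment of a nondecreasing function is at least the integral of its derivative. Hence $m$ increases by at least $2\alpha(x-\eta)_+$ on any subinterval of $[t_k,t_{k+1}]$ of length $x$.

For $k<k^*$ there is a second bound. Since $\varphi_t-\frac12\operatorname{clip}(Z;0,w)$ is nondecreasing, (2) gives

$$
m_k(t_{k+1})-m_k(t_k)\ge\tfrac12(\mathbb E_{t_{k+1}}-\mathbb E_{t_k})\operatorname{clip}(Z;0,w)\ge\tfrac12\big(\tfrac34w-\tfrac12w\big)=\frac{2\alpha}L\ge2\alpha\eta.
$$

Averaging the two bounds shows that $m$ increases by at least $\alpha(t_{k+1}-t_k)$ on such a complete interval. Any $[s,t]\subset I$ consists of complete intervals and at most two other pieces. Therefore

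$$
m(t)-m(s)\ge\alpha(t-s-2\eta).
$$

The supremum in the definition of $S$ thus lies between $m(t)-\alpha t$ and $m(t)-\alpha t+2\alpha\eta$. This proves part 2.

**Step 3: moments.** Fix $t\in[t_l,t_{l+1}]$. Apply (2) to conditional laws and compare with the parameter $t_k$. This gives

$$
P_t(Y\ge c_{k+1}\mid Y\ge c_{k-1})\le\frac{1/2}{3/4}=\frac23\qquad(l<k<k^*),
$$

$$
P_t(Y\le c_{k-1}+w\mid Y\le c_k+w)\le\frac{1/4}{1/2}=\frac12\qquad(1\le k\le l).
$$

Consequently $P_t(Y\ge c_k)\le(2/3)^{\lfloor(k-l)/2\rfloor}$ for $k\ge l$, and $P_t(Y\le c_k+w)\le2^{-(l-k)}$ for $k\le l$.

Let $k\ge l+18$. Then $T_k^+(\cdot,t)=T_k^+(\cdot,t_k)$, so

$$
\mathbb E_t(T_k^+)^2\le P_t(Y\ge c_k)\,\mathbb E_{t_k}\big[(T_k^+)^2\mid Y\ge c_k\big]\le2L^2P_t(Y\ge c_k).
$$

Also $c_k-2L\ge c_{k-16}$, so $P_t(Y\le c_k-2L)\ge1/3$. By (5), this forces $a_k(t)<2L$. Hence $T_k^-$ lies in $[0,2L]$ and is constant on $\{Y\le c_k-2L\}$. Its variance is at most $4L^2P_t(Y\ge c_{k-16})$.

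Let $k\le l-18$. Conditioning on $\{Y\le c_k+w\}$ and comparing with $t_{k+1}$ gives $\mathbb E_t(T_k^-)^2\le4L^2P_t(Y\le c_k+w)$. As above, $b_k(t)<2L$ and $\operatorname{Var}_tT_k^+\le4L^2P_t(Y\le c_{k+16})$.

For the remaining indices use (5). Altogether,

$$
\operatorname{Var}_tT_k\le CL^2\theta^{|k-l|},\qquad\theta=\sqrt{2/3}.
$$

Since $|T_k-m_k|\le2B$, Minkowski's inequality gives

$$
\Big\|\sum_k(T_k-m_k)\Big\|_{L^q(P_t)}\le\sum_k\big((2B)^{q-2}CL^2\theta^{|k-l|}\big)^{1/q}\le Cq\,(B^{q-2}L^2)^{1/q}.
$$

Dividing by $\alpha$ proves part 3. ∎

### Proof of Theorem 2

We have $|S-\bar S|\le(|S-t|-H)_+\le2\eta+(|S-\mathbb E_tS|-H)_+$. Proposition 1 with $q=2$ and $q=3$ gives

$$
|\mathbb E_t\bar S(Y,t)-t|\le\beta:=4\eta+C\min\Big\{\frac1{L^2H},\frac B{L^4H^2}\Big\}.
$$

Write $E=E'+E''$, where $E'_{ij}=\delta_{ij}(\bar S-\mathbb E\bar S)$ and $|E''_{ij}|\le\beta\delta_{ij}$. The entries of $E'$ are independent, centered and bounded by $2H+2\gamma$. Their variances are at most $C\pi_{ij}/L^2$, since clipping does not increase variance.

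Lemma 1 gives $\|E'\|\le\lambda/2$ and $|\Omega|\le4d\mu$ with probability at least $1-Cn^{-2}$. We work on these events and that of Lemma 2.

Strong convexity and $\Phi(\widehat\Theta)\le\Phi(\Theta)$ imply

$$
\tfrac12\|\delta\circ\Delta\|_F^2\le\langle E,\Delta\rangle+\lambda(\|\Theta\|_*-\|\widehat\Theta\|_*).
$$

Using (3) and $\langle E'',\Delta\rangle\le\frac14\|\delta\circ\Delta\|_F^2+\beta^2|\Omega|$, we obtain

$$
\tfrac14\|\delta\circ\Delta\|_F^2+\tfrac\lambda2\|\Delta\|_*\le3\lambda\sqrt r\,D+\beta^2|\Omega|.\tag{7}
$$

Apply Lemma 2 to $\Delta/(2\gamma)$. Since $\gamma\sqrt{pn}\le\lambda$, (7) gives

$$
pD^2\le\|\delta\circ\Delta\|_F^2+C\lambda\|\Delta\|_*+C\gamma^2n\le C\big(\lambda\sqrt r\,D+\beta^2d\mu+\gamma^2n\big).
$$

Hence

$$
\frac{D^2}{nd}\le C\Big(\frac{r\lambda^2}{p^2nd}+\rho\beta^2+\frac{\gamma^2}{pd}\Big).
$$

Substituting $\lambda$ and $H$ completes the proof. ∎

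### Proof of Corollary 1

Clearly $L\le B$ and $L\eta\le1$. Suppose that, for some type and some $c$, the set in Assumption 2 contains $s<s'$ with $s'-s>\eta$. Put $Z=\eta(Y-c)$ and $x=2\varepsilon^2/9$. For $u\in[s,s']$, (2) gives

$$
\mathbb E_u\min\{Z^2,1\}\le\mathbb E_{s'}\min\{Z_+^2,1\}+\mathbb E_s\min\{Z_-^2,1\}\le x.
$$

Let $A=\{|Z|\le1\}$. Then $0\le-\log P_u(A)\le x/(1-x)$. The function $G_A(u)=G(u)+\log P_u(A)$ satisfies

$$
G_A''(u)=\operatorname{Var}_u(Y\mid A)\le\frac{x}{\eta^2(1-x)}.
$$

Writing $G=G_A-\log P_u(A)$, we find

$$
J(s,s+\eta)\le\frac x{8(1-x)}+\frac x{1-x}\le\varepsilon^2.
$$

Thus $\eta\le\omega(\varepsilon)=\eta/2$, which is impossible because $\omega(\varepsilon)>0$.

So Assumption 2 holds. In Theorem 2, both $r/(pdL^2)$ and $\log n/(pnL^2)$ are at most $\varepsilon^2/L^2=9\eta^2$. ∎

### Proof of Corollary 2

Let $Y'$ be an independent copy of $Y$ and put $X=(Y-Y')/\sqrt{G''(t)}$. Then $\mathbb EX^2=2$ and $\mathbb EX^4\le8\chi$. The inequality $\min\{x,b\}\ge x-x^2/(4b)$ gives $\mathbb E\min\{X^2,2\chi\}\ge1$. Hence $\mathbb E_t\min\{(Y-Y')^2,B^2\}\ge L_\gamma^2$.

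For every $c$,

$$
\min\{(Y-Y')^2,B^2\}\le2\min\{(Y-c)^2,B^2\}+2\min\{(Y'-c)^2,B^2\}.
$$

The sets in Assumption 2 are therefore empty for $L=L_\gamma/2$, and Theorem 2 applies. ∎

### Proof of Theorem 3

Fix every other block at a constant. Call the rows of block $\tau$ its *lines* if $n_1\le n_2^\tau$, and otherwise call its columns the lines. There are $d'=n_1\wedge n_2^\tau\le d$ lines.

Choose $s<t$ in $I_\tau$ and at most $r-1$ disjoint groups of lines. All lines in a group equal one random vector with independent entries uniform on $\{s,t\}$. Different groups are independent, and the remaining lines equal $s$. The full matrix has rank at most $r$.

A random entry in a group of size $g$ affects only $g$ positions. The two possible laws $Q_0,Q_1$ of the data at those positions have Hellinger affinity

$$
a=\big(1-p+pe^{-J(s,t)}\big)^g.
$$

The rest of the data is independent of that entry and of the data at those positions. The Bayes risk at each of the $g$ positions is therefore at least

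$$
\frac{(t-s)^2}4\int\min(dQ_0,dQ_1)\ge\frac{(t-s)^2a^2}8.
$$

First choose $s,t$ attaining $\omega_\tau(\sqrt2\,\varepsilon_0)$, and cover all lines by groups of size at most $\lceil d/(r-1)\rceil\le3d/r$. Jensen's inequality gives $a\ge e^{-pgJ(s,t)}\ge e^{-6}$. This yields the first term.

Next let $s,t$ be the endpoints of $I_\tau$, and use groups of size at most $1/p$. They can cover $\min\{d',(r-1)\lfloor1/p\rfloor\}\ge d'\varepsilon_0^2/4$ lines, and $a\ge(1-p)^{1/p}\ge1/4$. This yields the second term. ∎

### Proof of Theorem 4

Put $\zeta=\lambda/(2\log n)$ and $\lambda_0=\zeta^2/\lambda$.

By Proposition 1, the variables $S(Y_{ij},\Theta_{ij})-\Theta_{ij}$ are centered, with variance at most $C/L_\gamma^2$. Each exceeds $C\sqrt\chi\log n/L_\gamma$ in absolute value with probability at most $n^{-10}$. Truncation at this level changes each mean by at most $Cn^{-5}/L_\gamma$. Lemma 1 therefore gives

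$$
\|E\|\le\zeta,\qquad\|\delta^0-p\mathbf 1\mathbf 1^\top\|\le C\sqrt{pn}\tag{8}
$$

with probability at least $1-Cn^{-2}$. We work on this event and that of Lemma 3. Inequality (7) holds with $\beta=0$, so

$$
\|\delta\circ\Delta\|_F^2\le12\lambda\sqrt r\,D,\qquad\|\Delta\|_*\le6\sqrt r\,D.\tag{9}
$$

If $\Theta=0$, the same argument gives $\Delta=0$. Otherwise take $r=\operatorname{rank}\Theta$, so that $1\le r\le n\nu$.

We must show that $D\le C\sqrt r\lambda/p$. Put $h=c_*pD/(\sqrt r\log^2n)$. If $h<\lambda_0$ we are done, so assume $h\ge\lambda_0$. In the steps below, $C$ does not depend on $c_*$.

**Step 1: an inequality for each row.** Let $\mathcal P=UU^\top$, and let $\widehat\Theta=\widehat U\widehat\Sigma\widehat V^\top$ be a compact singular value decomposition. Put

$$
F_1=\mathcal P^\perp\widehat U\widehat\Sigma^{1/2},\qquad F_2=(I-VV^\top)\widehat V\widehat\Sigma^{1/2}.
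$$

With $A_1=\mathcal P^\perp\Delta V$ and $A_2=\Delta^\top U$, we have

$$
\Delta=A_1V^\top+UA_2^\top+F_1F_2^\top,\qquad\|A_1\|_F^2+\|A_2\|_F^2\le D^2.
$$

Let $f_i$ and $g_j$ be the squared row norms of $F_1$ and $F_2$.

The loss and the constraint separate over entries. Optimality and strong convexity therefore give a subgradient $Q$ of the nuclear norm at $\widehat\Theta$ such that

$$
\lambda Q_{ij}\Delta_{ij}\le E_{ij}\Delta_{ij}-\delta_{ij}\Delta_{ij}^2\quad\text{for all }i,j.\tag{10}
$$

Since $Q\widehat\Theta^\top=\widehat U\widehat\Sigma\widehat U^\top$ and $\Theta^\top\mathcal P^\perp=0$,

$$
F_1F_1^\top=\mathcal P^\perp Q\Delta^\top\mathcal P^\perp=Q\Delta^\top-\mathcal PQ\Delta^\top-\mathcal P^\perp Q\Delta^\top\mathcal P.
$$

The first equality gives $\|f\|_1\le\|\Delta\|_*$. By Cauchy–Schwarz and $\|Q\|\le1$, the diagonal of each of the last two matrices has Euclidean norm at most $\sqrt\nu D$. Summing (10) along row $i$ gives

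$$
f_i\le f_i'+\phi_i,\qquad\|f'\|_2\le2\sqrt\nu D,\qquad\phi_i=\frac1\lambda\Big[\sum_j(E_{ij}\Delta_{ij}-\delta_{ij}\Delta_{ij}^2)\Big]_+,
$$

with $f'\ge0$. Completing the square gives $\phi_i\le\lambda_0/4$. Summing over the rows with $\phi_i>0$ gives $\|\phi\|_1\le\|E\|\,\|\Delta\|_*/\lambda\le\|\Delta\|_*$.

In the same way $g_j\le g_j'+\psi_j$, with the same bounds on $g$, $g'$ and $\psi$.

Put $z=4\sqrt\nu D$ and $R_x=\{i:f_i>x\}$. On $R_h$ we have $f_i\le2f_i'$. Thus, for $x\ge h$,

$$
\sum_{i\in R_h}f_i^2\le z^2,\qquad\sum_{i\in R_h}f_i\le\frac{z^2}h,\qquad|R_x|\le\frac{z^2}{x^2}.\tag{11}
$$

Also $\|g\|_1+\|\psi\|_1\le C\sqrt n\,z$, by (9) and $r\le n\nu$.

**Step 2: leaving out a set of rows.** This step is a variant of the leave-one-out method used by Chen et al. (2020). For a set $R$ of rows, let $\widehat\Theta^R$ minimize $\Phi$ over the matrices in $\mathcal C$ that agree with $\Theta$ on $R$. Define $\psi^R$ like $\psi$, with $\widehat\Theta^R$ in place of $\widehat\Theta$.

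The observed entries of $\widehat\Theta^R$ are unique by strong convexity, and $\psi^R$ depends only on data outside the rows $R$. Apply Lemma 1(c) conditionally to the weights $\min\{\psi_j^R/\lambda_0,1\}$, and take a union bound over $R$. On (8) we have $\psi^R_j\le\lambda_0/4$. Hence, outside a further event of probability $Cn^{-4}$,

$$
\sum_{i\in R}\sum_j\delta^0_{ij}\psi_j^R\le2p|R|\,\|\psi^R\|_1+5\lambda_0|R|\log n\quad\text{for all }R.\tag{12}
$$

We work on (12) and its analogue for columns.

Next we compare $\psi^R$ with $\psi$. Let $\Pi$ be the coordinate projection onto $R$, and put $\widetilde X=\widehat\Theta-\Pi\Delta$. Then

$$
\widetilde X=(I-\mathcal P^\perp\Pi\mathcal P^\perp)\widehat\Theta-(\mathcal P\Pi+\mathcal P^\perp\Pi\mathcal P)\Delta.
$$

The first multiplier is a contraction and $\|\mathcal P\Pi\|_F^2\le|R|\nu$. Hence $\|\widetilde X\|_*\le\|\widehat\Theta\|_*+2\sqrt{|R|\nu}\,D$. By strong convexity, replacing a row by its true value increases the loss by at most $\zeta^2/2$.

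The matrix $\widetilde X$ is feasible for the problem defining $\widehat\Theta^R$, so

$$
\tfrac12\|\delta\circ(\widehat\Theta^R-\widehat\Theta)\|_F^2\le\Phi(\widehat\Theta^R)-\Phi(\widehat\Theta)\le\tfrac12|R|\zeta^2+2\lambda\sqrt{|R|\nu}\,D.
$$

Now

$$
\lambda\psi_j=\big[\tfrac14\|E_{\cdot j}\|_2^2-\|(\delta\circ\Delta-E/2)_{\cdot j}\|_2^2\big]_+
$$

is a $\zeta$-Lipschitz function of column $j$ of $\delta\circ\Delta$. It follows that

$$
\|\psi-\psi^R\|_2^2\le|R|\lambda_0^2+\lambda_0z\sqrt{|R|}.\tag{13}
$$

**Step 3: large rows contribute little.** Take $R=R_x$ with $x\ge h$, and put $e_j=|\psi_j-\psi_j^R|$. By (11) and (13), $\|e\|_2^2\le2z^2h/x$. By (8) and (12),

$$
\begin{aligned}
\sum_{i\in R_x}\sum_j\delta^0_{ij}\psi_j
&\le|R_x|\big(2p\|\psi\|_1+5\lambda_0\log n+3p\sqrt n\,\|e\|_2\big)+C\sqrt{pn|R_x|}\,\|e\|_2\\
&\le C|R_x|\big(p\sqrt n\,z+h\log n\big)+C\sqrt{pn}\,z^2h^{1/2}x^{-3/2}.
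\end{aligned}
$$

Integrate this using $f_i\mathbf 1\{i\in R_h\}=\int_0^\infty\mathbf 1\{i\in R_{x\vee h}\}\,dx$. Separately, (8) and (11) give

$$
\sum_{i\in R_h}\sum_j\delta^0_{ij}f_ig_j'+p\sum_{i\in R_h}\sum_jf_ig_j\le C\big(p\sqrt n\,z^3/h+\sqrt{pn}\,z^2\big).
$$

Together these yield

$$
\sum_{i\in R_h}\sum_j(\delta^0_{ij}+p)f_ig_j\le C\Big(\frac{p\sqrt n\,z^3}h+z^2\log n+\sqrt{pn}\,z^2\Big)\le Cc_*pD^2.\tag{14}
$$

The last step uses $r\le n\nu$, $n\nu^2\log^2n=c_*^2p$ and $pn\ge1$. The same bound holds for the columns with $g_j>h$.

**Step 4: conclusion.** Set to zero the rows of $F_1$ and $F_2$ whose squared norm exceeds $h$. This changes $\Delta$ to a matrix $X$. By (14) and its column analogue, the remainder $W=\Delta-X$ satisfies

$$
\|\delta^0\circ W\|_F^2+p\|W\|_F^2\le Cc_*pD^2.
$$

Lemma 3 applies to $X$, and by (9)

$$
\mathcal R^2\log^2n\le(\nu D^2+12h\sqrt r\,D)\log^2n\le Cc_*pD^2.
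$$

Therefore

$$
pD^2\le C\|\delta\circ\Delta\|_F^2+Cc_*pD^2\le C\lambda\sqrt r\,D+Cc_*pD^2.
$$

For $c_*$ small enough, this gives $D\le C\sqrt r\lambda/p$. ∎

## Appendix B: Technical Lemmas

**Lemma 1 (standard concentration bounds).**

*(a) (Bandeira and van Handel 2016, Corollary 3.12, after symmetrization and dilation.) Let $W\in\mathbb R^{n_1\times N_2}$ have independent centered entries bounded by $b$. Suppose every row sum and column sum of the variances is at most $v$. Then $\|W\|\le C(\sqrt v+b\sqrt{\log n})$ in expectation, and also with probability at least $1-n^{-3}$.*

*(b) (Talagrand's inequality; Klein and Rio 2005.) Let $Z=\sup_f\sum_lf_l(\xi_l)$ over a countable class, where the $\xi_l$ are independent and each $f_l(\xi_l)$ is centered and bounded by one. If every sum has variance at most $v$, then $Z\le2\mathbb EZ+C(\sqrt{vx}+x)$ with probability at least $1-e^{-x}$.*

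*(c) If $Z$ is a sum of independent variables in $[0,1]$, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence $Z\le2\mathbb EZ+x$ with probability at least $1-e^{-x}$.*

The next lemma is a form of the usual restricted strong convexity bound (Negahban and Wainwright 2012; Klopp 2014).

**Lemma 2.** *If $pn\ge\log n$, then with probability at least $1-Cn^{-2}$, every $X$ with $\|X\|_\infty\le1$ satisfies*

$$
p\|X\|_F^2\le\|\delta^0\circ X\|_F^2+C\sqrt{pn}\,\|X\|_*+Cn.
$$

*Proof.* Let $Z_t$ be the supremum of $\sum(p-\delta^0_{ij})X_{ij}^2$ over $\|X\|_\infty\le1$ and $\|X\|_*\le t$. Symmetrization, contraction and Lemma 1(a) give $\mathbb EZ_t\le Ct\sqrt{pn}$. Each sum has variance at most $pt^2$.

By Lemma 1(b), $Z_t\le Ct\sqrt{pn}+C\log n$ with probability at least $1-n^{-3}$. Take a union bound over the powers of two in $[1,2n^{3/2}]$. ∎

The last lemma is related to the max norm bounds of Foygel and Srebro (2011). Its proof uses the PAC-Bayesian method, as in Oliveira (2016).

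**Lemma 3.** *Fix $U,V$ with squared row norms at most $\nu$. With probability at least $1-Cn^{-2}$, every $X=A_1V^\top+UA_2^\top+F_1F_2^\top$ satisfies*

$$
p\|X\|_F^2\le C\|\delta^0\circ X\|_F^2+C\mathcal R^2\log^2n,\qquad\mathcal R^2=\nu\|A\|_F^2+h\|F\|_F^2.
$$

*Here $A$ stacks $A_1$ and $A_2$, $F$ stacks $F_1$ and $F_2$, and $h$ is the largest squared row norm of $F$.*

*Proof.* By homogeneity assume $\mathcal R=1$. Then $h\le1$ and $\|X\|_\infty\le3$. Fix a power of two $b\in[1/(2n),2]$. If $h>b/8$, round $h$ up to a power of two $\bar h$. Otherwise put $\bar h=0$. There are $O(\log^2n)$ possible pairs $(b,\bar h)$.

For each pair define a prior as follows, with $C_1$ a large absolute constant. The entries of $\widetilde A$ are independent $N(0,s^2)$, where $s^2=b^2/(C_1\nu\log n)$. Independently, draw $k=\lceil C_1\bar h^2b^{-2}\log n\rceil$ vectors $(x^l,y^l)$ from $N(0,\bar hI_{n_1+N_2})$. Set

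$$
\widetilde X=\widetilde A_1V^\top+U\widetilde A_2^\top+\frac1k\sum_{l=1}^kx^l(y^l)^\top,\qquad\mathcal I=\{(i,j):|\widetilde X_{ij}|\ge3b/4\}.
$$

When $\bar h=0$, all terms involving these vectors are omitted.

For fixed $\mathcal I$, the variable $\Gamma=\sum_{(i,j)\in\mathcal I}(p/2-\delta^0_{ij})$ satisfies $\mathbb Ee^\Gamma\le1$. By Markov's inequality, with probability at least $1-Cn^{-2}$, the prior mean of $e^\Gamma$ is at most $n^3$ for every pair. On this event, the Donsker–Varadhan inequality gives

$$
\mathbb E_{\mathbb Q}\Gamma\le\operatorname{KL}(\mathbb Q\,\|\,\text{prior})+3\log n
$$

for every law $\mathbb Q$.

Choose $\mathbb Q$ by shifting the mean of $\widetilde A$ to $A$ and changing the covariance of each $(x^l,y^l)$ to $\bar hI+FF^\top$. The divergence is at most

$$
\frac{\|A\|_F^2}{2s^2}+\frac{k\|F\|_F^2}{2\bar h}\le Cb^{-2}\log n.
$$

Under $\mathbb Q$, the linear part of $\widetilde X_{ij}-X_{ij}$ is centered Gaussian with variance at most $2\nu s^2$. If $\bar h>0$, the products $x_i^ly_j^l$ have mean $(F_1F_2^\top)_{ij}$ and subexponential norm at most $C\bar h$, and Bernstein's inequality applies with $b\le8\bar h$. If $\bar h=0$, then $|(F_1F_2^\top)_{ij}|\le b/8$.

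In both cases $\mathbb Q(|\widetilde X_{ij}-X_{ij}|>b/4)\le n^{-2}$. It follows that

$$
\frac p4\,\#\{(i,j):|X_{ij}|\ge b\}\le\#\{(i,j):\delta^0_{ij}=1,\ |X_{ij}|\ge b/2\}+Cb^{-2}\log n.
$$

Multiply by $b^2$ and sum over the $O(\log n)$ values of $b$. Entries smaller than $1/n$ contribute at most one to $\|X\|_F^2$, so the left side is at least $p(\|X\|_F^2-1)/16$. The right side is at most $C\|\delta^0\circ X\|_F^2+C\log^2n$. ∎
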